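\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,array}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Ms}{\mathcal M}
\newcommand{\Xs}{\mathcal X}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
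\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{The Limits of LATE-Targeting Designs for Multi-Arm RCTs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kaji} shows that a conventional experiment with three or more arms identifies no margin-specific group effect under the leading extensions of monotone compliance. We extend this theorem to every design in which assignment probabilities and payments depend on a pre-assignment report, and we find its exact boundary. In that paper's model of costly deviation, the effect between two arms can be identified only for subjects who value those two assignments most and comply with both. The bound is attained. Up to ties, it suffices to let each subject name two arms and to randomize between them, with no control over treatment receipt. We also find the largest identifiable group when costs depend only on the destination and when subjects may learn their costs after reporting. If costs can both depend on assignment and be learned late, and favorites are unique, no design identifies any margin-specific effect. For conventional experiments, we characterize the compliance classes in which every identified causal contrast is an intent-to-treat contrast.
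\end{abstract}

\section{Introduction}\label{sec:intro}

Researchers add arms to a randomized controlled trial (RCT) because they want to compare them. When subjects can leave their assigned arm, a natural target is a \emph{margin-specific} effect, the average effect of one treatment relative to one other for a common group. With two arms and no defiers, the local average treatment effect (LATE) of \citet{ia1994} is such an effect. With more arms, a subject who declines one of the two treatments can move to a third, and the comparison can break down.

\citet[Theorem~2]{kaji} shows how complete the breakdown is. Let there be \(K\ge3\) arms, and suppose that the allowed compliance types include a maximal collection satisfying ordered monotonicity, strict stability, and unordered monotonicity. A conventional RCT then identifies no nontrivial margin-specific effect for any group. The same paper restores identification by asking each subject for her favorite arm and by assuming, or enforcing, that she receives either that arm or her assignment. The impossibility theorem thus concerns one design, and the remedy restricts treatment receipt.

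We ask what can be identified by an experimenter who may pose any questions and attach any assignment lotteries and payments to the answers, but who cannot control receipt. Our main result, Theorem~\ref{thm:main}, gives an exact answer. For each pair of arms \(t,s\), there is a group \(G^*_{ts}\) such that no design identifies a nontrivial effect placing weight on anyone outside it. A single design identifies the effects for all these groups at once. Table~\ref{tab:main} describes \(G^*_{ts}\) in four choice environments, of which the upper left is the model of \citet{kaji}. In the upper right, the impossibility theorem holds in full for every design.

\begin{table}[t]
\centering
\caption{The largest group for which some design identifies the effect of \(t\) against \(s\).}\label{tab:main}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.23\textwidth}>{\raggedright\arraybackslash}p{0.33\textwidth}>{\raggedright\arraybackslash}p{0.33\textwidth}}
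\toprule
Deviation costs & Known when reporting & Possibly learned later\\
\midrule
May depend on assignment & Compliers whose two most valuable assignments are \(t\) and \(s\) & Nobody\\
\addlinespace
Depend only on destination & All compliers, except full compliers whose worst arm is \(t\) or \(s\) & Compliers whose two most valuable assignments are \(t\) and \(s\)\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.96\textwidth}
\footnotesize\emph{Notes:} The table is for \(K\ge3\) and subjects with distinct benefits. A complier accepts both \(t\) and \(s\). A full complier accepts every assignment.
\end{minipage}
\end{table}

The next question is whether a simple protocol reaches the bound. Theorem~\ref{thm:pair} studies the design in which a subject names two arms and a coin chooses between them. She names the two assignments she values most. Outside the upper right cell, a deviation always leads to an arm whose assignment she values more, so she never leaves the pair. Each reported pair is then a binary experiment without defiers. This identifies an effect for every margin without the restriction on receipt in \citet[Assumption~4]{kaji}.

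The argument also sharpens the impossibility theorem for conventional experiments. Theorem~\ref{thm:itt} gives a necessary and sufficient condition on the compliance class for all identified causal contrasts, including those across several margins, to be intent-to-treat (ITT) contrasts. Every class covered by the earlier theorem meets the condition. Under this condition, Theorem~\ref{thm:groups} lists all identified margin-specific effects. With strict stability, for example, two types rule out a margin, whereas the maximal collections have \(K(K-1)+1\) members. Theorem~\ref{thm:local} shows that the failure occurs at every population that contains these types and has overlapping outcomes.

Our analysis builds on general criteria for instrumental-variable identification. \citet{goff} characterizes identified effects for groups of compliance types by a row-space condition, and \citet{nps} characterize identified linear functionals through the range of an operator. Our Lemma~\ref{lem:dual} is an elementary form of their duality, and our treatment of ratios uses a mixture argument from \citet{kaji}. These criteria take the experiment and its compliance class as given. We solve them explicitly and then optimize over experiments. The sufficient condition that emerges for a given experiment is familiar from \citet{bcg2013}, \citet{bs2024}, and \citet{nos2026}, who study particular estimands. Here it is shown to be necessary for any method and any group.

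A second line of work uses subjects' choices in the design. \citet{cps2012} show that a menu of treatment probabilities at prices reveals the value of assignment and is the most informative mechanism in their setting. We take that idea from them and determine what assignment values reveal about compliance with several arms. Randomizing within a set of arms that the subject accepts is the equipoise-stratified design of \citet{lavori}. Our protocol is a version in which the set has exactly two elements; the contribution is its identifying property and its optimality. The resulting comparison of a best and a next-best alternative resembles that of \citet{klm2016}.

We study point identification with unrestricted outcomes. Bounds, precision, and designs that alter the payoffs from treatment receipt are not analyzed.

Section~\ref{sec:setup} sets up experiments with reports, and Section~\ref{sec:classes} introduces the condition on compliance classes. Section~\ref{sec:given} treats a given experiment. Section~\ref{sec:choice} relates assignment values to compliance, and Section~\ref{sec:design} treats all designs. Proofs are collected in the appendices.

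\section{Multi-arm experiments with reports}\label{sec:setup}

The arms are \(\K=\{1,\ldots,K\}\). A subject has pre-assignment characteristics \(X\in\Xs\) and potential outcomes \(\mathbf Y=(Y_1,\ldots,Y_K)\in\mathbb R^K\). Her characteristics determine a compliance function, or type, \(R:\K\to\K\) and a report \(S\in\Ms\). The spaces \(\Xs\) and \(\Ms\) are standard Borel, and \(R\) and \(S\) are measurable. When a value \(x\) is under discussion, \(R\) and \(S\) denote its type and report. We write a type as \((R(1),\ldots,R(K))\), and \(I\) is the identity.

\begin{assumption}[Randomization and exclusion]\label{ass:random}
Given \((X,\mathbf Y)\), the assignment \(Z\) is drawn from a known lottery \(\pi(S)\in\Delta(\K)\). The researcher observes \((S,Z,D,Y)\), where \(D=R(Z)\) and \(Y=Y_D\).
\end{assumption}

An experiment is \emph{conventional} if there is one report and every arm has positive probability. In general, \(\Rs_m\) denotes the set of types of those \(x\in\Xs\) whose report is \(m\). We discard reports for which this set is empty, and we drop the subscript in a conventional experiment.

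\begin{assumption}[Admissible populations]\label{ass:rich}
The admissible laws of \(X\) form a convex set, and every \(x\in\Xs\) has positive probability under some finitely supported admissible law. A population is any law of \((X,\mathbf Y)\) with an admissible law of \(X\) and integrable outcomes.
\end{assumption}

The leading case admits all laws of \(X\). The extra generality will allow us to require that subjects hold correct beliefs. Both assumptions are maintained throughout.

\begin{definition}[Margin-specific group effect]\label{def:target}
A \emph{group} is a measurable weight \(a:\Xs\times\mathbb R^K\to[0,\infty)\). For \(t\ne s\), its effect is
\[
\tau_a(t,s)=\frac{\E[a(X,\mathbf Y)(Y_t-Y_s)]}{\E[a(X,\mathbf Y)]},
\]
defined when both expectations are finite and the denominator is positive.
\end{definition}

Indicator weights give subpopulations, including those defined by potential outcomes. Following \citet{kaji}, we call an effect \emph{nontrivial} if it takes at least two values across populations. Two populations are \emph{observationally equivalent} if they induce the same law of \((S,Z,D,Y)\). A parameter is \emph{identified} if it agrees on any two such populations in which it is defined.

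\section{Decomposable compliance classes}\label{sec:classes}

We use the terminology of \citet{kaji}. A type is \emph{acyclic} if it has no cycle of length above one, \emph{stable} if \(R\circ R=R\), and \emph{ordered monotone} if it is nondecreasing. It is \emph{strictly stable} if all its deviations have one destination, as in the encouragement designs of \citet{bht}. A class is \emph{unordered monotone} if, for each \(d\), the sets \(R^{-1}(d)\) are nested across its members \citep{hp2018}.

Let \(\Ss\) denote any inclusion-maximal unordered monotone collection of strictly stable, ordered monotone types. We need one fact from \citet[proof of Lemma~1]{kaji}. For every arm \(q\), there are sets
\begin{equation}\label{eq:chain}
\{q\}=A^1_q\subset A^2_q\subset\cdots\subset A^K_q=\K,\qquad |A^j_q|=j,
\end{equation}
such that \(\Ss\) contains, for each \(j\), the type that sends \(A^j_q\) to \(q\) and fixes all other assignments.

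Our condition separates a type's deviations by destination. The \emph{component} \(R^d\) is the function that takes \(d\) when \(R\) does and complies otherwise. The \emph{table} \(T(R)\) is the \(K\times K\) matrix with entries \(T(R)_{zd}=\ind{R(z)=d}\).

\begin{definition}[Decomposability]
A class \(\Rs\) is \emph{decomposable} if \(I\in\Rs\) and, for all \(R\in\Rs\) and \(d\in\K\), the table \(T(R^d)\) lies in the linear span of the tables of \(\Rs\).
\end{definition}

\begin{lemma}[Decomposable classes]\label{lem:classes}
A class containing \(I\) is decomposable in each of the following cases.
\begin{enumerate}
\item All its members are strictly stable.
\item Every member other than \(I\) has a deviation that can be replaced by compliance without leaving the class.
\item It contains a collection \(\Ss\).
\item It is a union of decomposable classes.
\end{enumerate}
\end{lemma}

Case (iii) is the hypothesis of the earlier impossibility theorem, and it covers the acyclic, stable, and ordered monotone classes. Case (i) adds small classes, such as one-sided noncompliance. Cases (ii) and (iv) will let us handle the classes induced by an arbitrary design.

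\section{Impossibility in a given experiment}\label{sec:given}

\subsection{Identified contrasts are intent-to-treat contrasts}

A \emph{causal contrast} is a parameter \(\E[\phi(X,\mathbf Y)]\), where \(\phi\) is measurable, \(|\phi(x,y)|\le c(1+\|y\|)\) for some constant \(c\), and \(\phi(x,y)=0\) whenever \(y_1=\cdots=y_K\). The numerators of margin-specific, across-arm, and interaction effects with bounded weights all have this form. In a conventional experiment, we call it an \emph{ITT contrast} if
\[
\phi(x,y)=\sum_z g_z(y_{R(z)})
\]
for measurable functions \(g_z\) of at most linear growth. It then equals \(\sum_z\E[g_z(Y)\mid Z=z]\) and can be computed without observing treatment receipt.

\begin{theorem}[Only ITT contrasts are identified]\label{thm:itt}
Consider a conventional experiment with \(I\in\Rs\). Every identified causal contrast is an ITT contrast if and only if \(\Rs\) is decomposable.
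\end{theorem}

An example with two subjects shows the mechanism. The first has a strictly stable type \(R\) with destination \(q\) and outcomes \(y\). The second is a full complier whose outcomes all equal \(y_q\). Now give the first subject the constant outcome \(y_q\), and give the second the outcomes
\[
y\circ R=(y_{R(1)},\ldots,y_{R(K)}).
\]
Under every assignment, the two subjects generate the same two records \((D,Y)\) as before. An identified contrast must therefore count the first subject as if she were a full complier with outcomes \(y\circ R\).

\subsection{The identified groups}

Fix \(t\ne s\). A type is \emph{binary on \(\{t,s\}\)} if
\[
R(t)=R(s)\qquad\text{or}\qquad (R(t),R(s))=(t,s).
\]
A type that is not binary is either a defier, with \((R(t),R(s))=(s,t)\), or it \emph{leaks}, meaning that \(R(t)\ne R(s)\) and \(\{R(t),R(s)\}\ne\{t,s\}\). A report \(m\) \emph{isolates} \(\{t,s\}\) if \(\pi_t(m)>0\), \(\pi_s(m)>0\), and every type in \(\Rs_m\) is binary on \(\{t,s\}\).

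\begin{theorem}[Identified margin-specific effects]\label{thm:groups}
Suppose every \(\Rs_m\) is decomposable. A nontrivial effect \(\tau_a(t,s)\) is identified if and only if
\begin{equation}\label{eq:form}
a(x,y)=\alpha(S)\,\ind{R(t)=t,\ R(s)=s}\qquad\text{for all }(x,y),
\end{equation}
where \(\alpha\) vanishes at every report that does not isolate \(\{t,s\}\). The condition remains necessary if the researcher also knows the law of \(X\).
\end{theorem}

When \(K\ge3\), the chain \eqref{eq:chain} for a third arm has a set containing exactly one of \(t\) and \(s\). The corresponding type leaks. A conventional experiment with \(\Rs\supseteq\Ss\) therefore isolates no pair, which gives \citet[Theorem~2]{kaji} for the groups of Definition~\ref{def:target}. Groups given as fixed distributions over subjects are covered in the next subsection. Theorem~\ref{thm:groups} also settles every strictly stable class containing \(I\): a conventional experiment identifies some nontrivial effect of \(t\) against \(s\) exactly when no member leaks.

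\begin{remark}[The role of decomposability]
The hypothesis cannot be dropped. In the class \(\{I,(1,3,3,4),(1,2,1,2)\}\), the second type leaks on \(\{1,2\}\). Yet \(\E[Y\mid Z=3,D=1]-\E[Y\mid Z=4,D=2]\) is the effect of 1 against 2 for the third type.
\end{remark}

\subsection{Nonidentification at a given population}

A failure of identification could be confined to exceptional populations. The next result shows that it is not. Write \(F_d(\cdot\mid x)\) for the law of \(Y_d\) given \(X=x\), and \(|\sigma|\) for the total variation measure of a signed measure \(\sigma\).

\begin{theorem}[Effects can be moved in every direction]\label{thm:local}
Consider a conventional experiment and a population whose types with positive probability form a decomposable class with a member that leaks on \(\{t,s\}\). Suppose that \(F_t(\cdot\mid x)\ge\nu\) and \(F_s(\cdot\mid x)\ge\nu\) for a nonzero measure \(\nu\) and all \(x\). There is \(\epsilon>0\), depending only on the type shares, with the following property. For every signed kernel \(\sigma\) satisfying \(\sigma(\mathbb R\mid x)=0\) and \(|\sigma(\cdot\mid x)|\le\epsilon\nu\), some observationally equivalent population has the same law of \(X\) and
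\[
F_t'-F_s'=F_t-F_s+\sigma.
\]
If the types are strictly stable, and \(I\) and some leaking type each have share at least \(\eta>0\), one may take \(\epsilon=\eta/2\) for every \(K\).
\end{theorem}

Suppose \(\nu\) is not concentrated at a point. Choose \(\sigma_0\) with zero mass, nonzero mean, and \(|\sigma_0|\le\epsilon\nu\). For any measurable \(f:\Xs\to[-1,1]\), the kernel \(f(x)\sigma_0\) shifts \(\E[Y_t-Y_s\mid X=x]\) by a fixed nonzero multiple of \(f(x)\). Taking \(f=1\) moves the effect for every distribution over subjects at once. Taking \(f\) to be the sign of a nonzero linear combination of such distributions moves that combination, as in \citet[Remark~4.1]{kaji}.

If \(|F_t-F_s|\le\epsilon\nu\), we can instead take \(\sigma=F_s-F_t\). The population constructed in the proof then has \(Y_t=Y_s\) almost surely. The data are thus consistent with a value of zero for every parameter that vanishes under \(Y_t=Y_s\), including quantile effects and effects for groups that depend on the unknown population.

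\section{What assignment values reveal about compliance}\label{sec:choice}

A report can isolate a pair only if no leaking type would send it. To see when this happens, we use the choice model of \citet[Section~5]{kaji}. A subject has benefits \(B\in\mathbb R^K\) and deviation costs \(C_{zd}>C_{zz}=0\) for \(d\ne z\), and
\[
R(z)\in\argmax_{d\in\K}\,(B_d-C_{zd}).
\]
Benefits and costs place no restriction on measured outcomes. We add the possibility that the subject does not know her costs when she reports. She holds a finitely supported belief \(\rho\) over cost matrices, which gives her actual matrix positive probability. Her \emph{assignment values} are
\[
V_z=\E_\rho\Big[\max_{d\in\K}\,(B_d-C_{zd})\Big].
\]

Two distinctions define four \emph{environments}. Costs are \emph{known} if \(\rho\) must be degenerate and \emph{uncertain} if any such belief is allowed. Costs are \emph{general} if they are otherwise unrestricted, in which case ties may be broken arbitrarily. They are \emph{destination-only} if every matrix in the support of \(\rho\) has the form \(C_{zd}=c_d\) for \(d\ne z\) and gives a unique choice at each assignment.

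Let \(\Rs(v)\) be the set of types that a subject with \(V=v\) can have. A \emph{lower set} of \(v\) is a nonempty set of the form \(\{z:v_z\le c\}\). For \(q\notin L\), write \(R_{L\to q}\) for the type that sends \(L\) to \(q\) and complies elsewhere.

\begin{proposition}[Types compatible with assignment values]\label{prop:values}
For every \(v\in\mathbb R^K\), the class \(\Rs(v)\) consists of the following types.
\begin{enumerate}
\item General known costs: all \(R\) such that \(v_{R(z)}>v_z\) whenever \(R(z)\ne z\).
\item General uncertain costs: all acyclic \(R\) that fix every element of \(\argmax v\).
\item Destination-only known costs: \(I\) and all \(R_{L\to q}\) with \(L=\argmin v\) and \(q\notin L\).
\item Destination-only uncertain costs: \(I\) and all \(R_{L\to q}\) with \(L\) a lower set of \(v\) and \(q\notin L\).
\end{enumerate}
In each case, \(\Rs(v)\) is decomposable and depends on \(v\) only through the weak order of its coordinates.
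\end{proposition}

In all cases but (ii), a deviation leads to an arm with a strictly higher assignment value. In case (ii), an assignment can be valuable because it will probably offer a cheap route to the favorite. Its value then says nothing about where the subject goes if that route turns out to be expensive.

\section{The limits of experimental design}\label{sec:design}

\subsection{Impossibility in every design}

\begin{definition}[Design]\label{def:design}
A \emph{design} consists of a report space \(\Ms\), measurable lotteries \(\pi(m)\), and measurable payments \(p(m)\), such that \(\pi(m)\cdot v+p(m)\) attains a maximum over \(\Ms\) for each \(v\). A subject may send any
\[
S\in\argmax_{m\in\Ms}\,\{\pi(m)\cdot V+p(m)\}.
\]
\end{definition}

The set \(\Xs\) now comprises all profiles \((B,\rho,C,R)\) in the environment, each paired with any optimal report. We may admit all laws of \(X\), or only those with correct beliefs, under which \(C\) has law \(\rho\) given \((B,\rho,S)\). Both choices satisfy Assumption~\ref{ass:rich}.

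The definition includes conventional RCTs, elicitation of favorites or rankings, and menus of priced lotteries. It also bounds what a survey with several randomized rounds can identify. In that case, let \(m\) be the subject's complete plan of answers and \(p(m)\) its expected payment. Given the plan and the assignment, the transcript is independent of \((X,\mathbf Y)\) and adds no information.

Define
\[
G^*_{ts}=\big\{R(t)=t,\ R(s)=s,\text{ and every type in \(\Rs(V)\) is binary on \(\{t,s\}\)}\big\}.
\]
Membership in this group does not depend on the design.

\begin{theorem}[Impossibility in every design, and its boundary]\label{thm:main}
Let \(K\ge3\), and fix one of the four environments.
\begin{enumerate}
\item If any design identifies a nontrivial effect \(\tau_a(t,s)\), then \(a\) vanishes outside \(G^*_{ts}\). This holds even if the law of \(X\) is known.
\item Let \(\Ms\) be the interior of \(\Delta(\K)\), fix \(0<\lambda\le1\), and set
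\[
\pi_z(m)=\frac{1-\lambda}{K}+\lambda m_z,\qquad p(m)=-\lambda\sum_z m_z\log m_z.
\]
This design identifies \(\E[Y_t-Y_s\mid G^*_{ts}]\) for every pair with \(P(G^*_{ts})>0\).
\item Among subjects with distinct benefits, \(G^*_{ts}\) is the group in Table~\ref{tab:main}. Here \(t\) and \(s\) are the two most valuable assignments if \(\min\{V_t,V_s\}\ge V_u\) for every \(u\notin\{t,s\}\).
\end{enumerate}
\end{theorem}

Part (i) holds because subjects with the same assignment values face the same reporting problem. A complier outside \(G^*_{ts}\) shares her values with a leaking type, and no design can keep that type from sending her report. Part (ii) uses the standard fact that an entropy bonus induces logit choice \citep[see][]{fis2015}, so that the report reveals \(V\) up to a constant.

\begin{corollary}[Complete impossibility]\label{cor:none}
Let \(K\ge3\), let costs be general and uncertain, and suppose each subject has a unique arm of highest benefit. Then no design identifies any nontrivial margin-specific group effect. This remains true if beliefs are correct and compliance is strictly stable under every cost matrix that a subject considers possible.
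\end{corollary}

\subsection{The pair design}

The design in Theorem~\ref{thm:main}(ii) uses payments and a continuum of reports. The following protocol uses neither.
\begin{enumerate}
\item Ask each subject to name a pair of arms \(S=\{t,s\}\).
\item For a fixed \(0<\lambda\le1\), assign her to \(z\) with probability \((1-\lambda)/K+(\lambda/2)\ind{z\in S}\).
\item Let her choose a treatment, and record \((S,Z,D,Y)\).
\end{enumerate}
With \(\lambda=1\), a fair coin chooses between the named arms. With small \(\lambda\), the assignment probabilities are close to those of a conventional RCT.

\begin{theorem}[Identification and optimality of the pair design]\label{thm:pair}
Let \(K\ge3\), and suppose that costs are known or destination-only.
\begin{enumerate}
\item The report \(m=\{t,s\}\) isolates \(\{t,s\}\). If the conditioning group has positive probability, then
\begin{multline}\label{eq:wald}
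\E[Y_t-Y_s\mid S=m,\ R(t)=t,\ R(s)=s]\\
=\frac{\E[Y\mid S=m,Z=t]-\E[Y\mid S=m,Z=s]}{P(D=t\mid S=m,Z=t)-P(D=t\mid S=m,Z=s)}.
\end{multline}
\item Let costs be general and known, or destination-only and uncertain. A subject with distinct benefits and a unique optimal report belongs to the group in \eqref{eq:wald} if and only if she belongs to \(G^*_{ts}\).
\item In the environments of (ii), suppose a design identifies, for every pair, a nontrivial effect giving positive weight to some subject with distinct assignment values. Then the design has at least \(\binom K2\) reports.
\end{enumerate}
\end{theorem}

The pair design has a testable implication: \(D\in S\) whenever \(Z\in S\). With known costs, its target also has a simple interpretation. A complier in \eqref{eq:wald} has \(B_t=V_t\) and \(B_s=V_s\), while \(B_u\le V_u\) for every other arm. The effect therefore compares her two best treatments.

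There is no conflict with \citet[Proposition~8]{kaji}, by which lotteries cannot strictly elicit the ranking of benefits below the favorite. The pair design elicits the two highest assignment values. An always-taker may name a second arm that she dislikes, but she does not contribute to \eqref{eq:wald}.

\subsection{When control over receipt is needed}

Eliciting only the favorite identifies no nontrivial margin-specific effect in any of the four environments when \(K\ge3\). To see this, fix a reported favorite \(m\) and a pair, labeled so that \(s\ne m\). Choose \(v\) with distinct coordinates, largest at \(m\) and smallest at \(s\). For \(u\notin\{t,s\}\), Proposition~\ref{prop:values} places the leaking type \(R_{\{s\}\to u}\) in \(\Rs(v)\subseteq\Rs_m\). No report isolates any pair, and Theorem~\ref{thm:groups} applies.

The design of \citet{kaji} adds the restriction \(R(z)\in\{z,S\}\). If this is the only restriction on types, a report isolates exactly the pairs that contain it. Theorem~\ref{thm:groups} then shows that the groups in \citet[Theorem~7]{kaji}, and their combinations for a common margin, are all that this design identifies. Corollary~\ref{cor:none} describes an environment in which some such addition is unavoidable.

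The exclusion of payments contingent on receipt from Definition~\ref{def:design} also matters. Suppose a subject knows her costs and has unique choices, and is paid a bonus for following a compliance function that she announces in advance. She will announce her true type. Theorem~\ref{thm:main} does not apply to an experimenter who can offer such contracts.

\section{Conclusion}

Under decomposable compliance, a margin-specific effect is identified only where a report confines the comparison to a binary experiment. Lotteries and payments can separate subjects only by their assignment values. Together, these facts determine the largest group that any design can reach.

When subjects know their deviation costs, or when those costs depend only on the destination, letting them choose a pair of arms identifies an effect for every margin. When costs may depend on assignment and be learned after the survey, and favorites are unique, the impossibility theorem for conventional RCTs holds for all designs.

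\appendix

\section{Identification in a given experiment}\label{app:given}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
In case (i), each \(R^d\) equals \(R\) or \(I\). Case (iv) holds because the span grows with the class. For the other cases, let \(E_{zd}\) denote a matrix unit, so that
\[
T(R^d)=T(I)+\sum_{z:R(z)=d}(E_{zd}-E_{zz}).
\]
In case (ii), remove the deviations of \(R\) one at a time within the class. The successive differences of the tables are the matrices \(E_{z,R(z)}-E_{zz}\), which therefore lie in the span. In case (iii), successive differences along \eqref{eq:chain} give \(E_{zq}-E_{zz}\) for all \(z\ne q\).
\end{proof}

Call a real function \(\phi\) on \(\Xs\times\mathbb R^K\) \emph{invariant} if its expectation agrees on any two finitely supported, observationally equivalent populations with the same law of \(X\).

\begin{lemma}[Representation]\label{lem:dual}
Let \(\phi\) be invariant, and fix a report \(m\). There are numbers \(h_z(d,u)\), for \(z,d\in\K\) and \(u\in\mathbb R\), that vanish when \(u=0\) or \(\pi_z(m)=0\) and satisfy
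\[
\phi(x,y)-\phi(x,0)=\sum_z h_z(R(z),y_{R(z)})
\]
for every \(y\) and every \(x\) with report \(m\).
\end{lemma}

\begin{proof}
Let \(W\) be the real vector space with basis \(e_{z,d,u}\), where \(\pi_z(m)>0\), \(d\in\K\), and \(u\in\mathbb R\). For \(x\) with report \(m\), put
\[
O(x,y)=\sum_{z:\pi_z(m)>0}\big(e_{z,R(z),y_{R(z)}}-e_{z,R(z),0}\big).
\]
Suppose a finite sum \(\sum_j c_jO(x^j,y^j)\) is zero. By Assumption~\ref{ass:rich}, some finitely supported population \(P\) charges all the points \((x^j,y^j)\) and \((x^j,0)\). For small \(\epsilon>0\),
\[
P'=P+\epsilon\sum_jc_j\big(\delta_{(x^j,y^j)}-\delta_{(x^j,0)}\big)
\]
is a population with the same law of \(X\). The probability of the record \((m,z,d,u)\) changes by \(\epsilon\pi_z(m)\) times the coefficient of \(e_{z,d,u}\) in \(\sum_jc_jO(x^j,y^j)\), which is zero. Records with other reports are unaffected. Invariance gives \(\sum_jc_j[\phi(x^j,y^j)-\phi(x^j,0)]=0\).

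Hence \(O(x,y)\mapsto\phi(x,y)-\phi(x,0)\) defines a linear functional on the span of these vectors. Extend it to a linear functional \(\ell\) on \(W\). Set \(h_z(d,u)=\ell(e_{z,d,u}-e_{z,d,0})\) when \(\pi_z(m)>0\), and set it to zero otherwise.
\end{proof}

\begin{lemma}[Reduction to full compliers]\label{lem:transfer}
Let \(\Rs\) be decomposable, and let \(\psi(R,y)=\sum_zh_z(R(z),y_{R(z)})\). If \(\psi(R,y)=0\) whenever \(R\in\Rs\) and \(y_1=\cdots=y_K\), then
\[
\psi(R,y)=\sum_zh_z(z,y_{R(z)})=\psi(I,y\circ R)\qquad\text{for all }R\in\Rs\text{ and }y.
\]
\end{lemma}

\begin{proof}
For each \(u\), the linear functional \(T\mapsto\sum_{z,d}T_{zd}h_z(d,u)\) vanishes on the tables of \(\Rs\). By decomposability it vanishes on \(T(R^d)-T(I)\), so
\[
\sum_{z:R(z)=d}h_z(d,u)=\sum_{z:R(z)=d}h_z(z,u).
\]
Put \(u=y_d\) and sum over \(d\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:itt}]
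Let \(x_I\in\Xs\) have type \(I\). Suppose that \(\Rs\) is decomposable and that \(\phi\) defines an identified causal contrast. Then \(\phi\) is invariant and vanishes at constant outcome vectors, including \(y=0\). Lemmas~\ref{lem:dual} and~\ref{lem:transfer} give \(\phi(x,y)=\sum_zg_z(y_{R(z)})\) with \(g_z(u)=h_z(z,u)\). Since \(g_z(u)=\phi(x_I,ue_z)\), where \(e_z\) is a coordinate vector, each \(g_z\) is measurable and has at most linear growth.

Now suppose that \(\Rs\) is not decomposable. Some matrix \(f\) is orthogonal to all tables of \(\Rs\) but not to \(T(R_0^q)\), for some \(R_0\in\Rs\) and \(q\in\K\). Since \(I\in\Rs\), we have \(\sum_zf_{zz}=0\). Replacing \(f_{zd}\) by \(f_{zd}-f_{zz}\) thus changes its inner product with no table, and we may assume that its diagonal is zero. Put
\[
\phi(x,y)=\sum_zf_{z,R(z)}\,y_{R(z)}.
\]
Orthogonality makes this a causal contrast, and it is identified by \(\sum_z\E[f_{zD}Y\mid Z=z]\). It vanishes at \(x_I\) for every \(y\). An ITT contrast satisfies \(\phi(x,y)=\phi(x_I,y\circ R)\) and would therefore vanish everywhere. But at type \(R_0\), the coefficient of \(y_q\) is \(\langle f,T(R_0^q)\rangle\ne0\).
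\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Steps 1--3 prove necessity, comparing only populations that share the law of \(X\). Step 4 proves sufficiency.

\textit{Step 1 (numerator and denominator).} We adapt the mixture argument of \citet[proof of Theorem~2, Step~5]{kaji}. Let \(N(P)\) and \(A(P)\) be the numerator and denominator of \(\tau_a\). Take finitely supported, observationally equivalent \(P,P'\) with the same law of \(X\), and any population \(Q\) in which \(\tau_a\) is defined. For \(c>0\), the populations \((P+cQ)/(1+c)\) and \((P'+cQ)/(1+c)\) are observationally equivalent, and \(\tau_a\) is defined in both. Identification gives
\[
[N(P)+cN(Q)][A(P')+cA(Q)]=[N(P')+cN(Q)][A(P)+cA(Q)].
\]
Comparing coefficients of \(c\) yields
\[
N(P)-N(P')=\frac{N(Q)}{A(Q)}\,[A(P)-A(P')].
\]
By nontriviality, \(N(Q)/A(Q)\) takes two values, so both differences vanish. Thus \(a\) and \(\phi=a\cdot(y_t-y_s)\) are invariant.

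\textit{Step 2 (the weight does not depend on outcomes).} Fix \(x\). By Lemma~\ref{lem:dual}, both \(a(x,\cdot)\) and \(\phi(x,\cdot)\) are sums of functions of single coordinates. Write \(a(x,y)=a_0+\sum_da_d(y_d)\) with \(a_d(0)=0\). For \(d\ne t\), additivity of \(\phi\) means that
\[
\phi(x,ue_t+we_d)=\phi(x,ue_t)+\phi(x,we_d)\qquad\text{for all }u,w.
\]
If \(d\ne s\), this reads \(u\,a_d(w)=0\), so \(a_d=0\). If \(d=s\), it reads \(u\,a_s(w)=w\,a_t(u)\), so \(a_t\) and \(a_s\) are linear with a common slope \(\beta\). Then \(a(x,y)=a_0+\beta(y_t+y_s)\), and nonnegativity on \(\mathbb R^K\) forces \(\beta=0\). We may write \(a=a(x)\).

\textit{Step 3 (the form of the weight).} Fix \(m\), choose \(x_I\) with report \(m\) and type \(I\), and let \(\alpha(m)=a(x_I)\). Lemmas~\ref{lem:dual} and~\ref{lem:transfer}, applied to \(\phi\), show that every \(x\) with report \(m\) satisfies
\begin{equation}\label{eq:key}
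a(x)(y_t-y_s)=\alpha(m)\big(y_{R(t)}-y_{R(s)}\big)\qquad\text{for all }y.
\end{equation}
If \(\alpha(m)=0\), then \(a(x)=0\). Suppose \(\alpha(m)>0\). If \(R(t)=R(s)\), again \(a(x)=0\). Otherwise, matching the positive and negative coefficients in \eqref{eq:key} gives \(R(t)=t\), \(R(s)=s\), and \(a(x)=\alpha(m)\). Hence every type in \(\Rs_m\) is binary on \(\{t,s\}\). Moreover, \(\phi(x_I,y)=\sum_zh_z(z,y_z)\) depends on both \(y_t\) and \(y_s\), which requires \(\pi_t(m)>0\) and \(\pi_s(m)>0\). So \(m\) isolates the pair, and \eqref{eq:form} holds.

\textit{Step 4 (sufficiency).} Let \(J=\ind{R(t)=t,R(s)=s}\). A binary type satisfies
\[
Y_{R(t)}-Y_{R(s)}=J(Y_t-Y_s),\qquad \ind{R(t)=t}-\ind{R(s)=t}=J.
\]
Take regular conditional distributions given \(S\). For almost every isolating \(m\), Assumption~\ref{ass:random} shows that the numerator and denominator on the right of \eqref{eq:wald} equal \(\E[J(Y_t-Y_s)\mid S=m]\) and \(\E[J\mid S=m]\). Multiplying by \(\alpha(m)\) and integrating against the observed law of \(S\) recovers \(N(P)\) and \(A(P)\). This step does not use nontriviality.
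\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let \(\Rs\) be the class of types with positive probability, and let \(\mu_R\) be their shares.

\textit{Step 1 (kernels).} Let \(\Gamma_d\) be the \(K\times|\Rs|\) matrix with entries \(\ind{R(z)=d}\). Suppose \(w=\Gamma_t^\top b=\Gamma_s^\top c\). Apply Lemma~\ref{lem:transfer} with \(h_z(t,u)=b_zu\), \(h_z(s,u)=-c_zu\), and all other values zero. It gives
\[
w_R(y_t-y_s)=w_I\big(y_{R(t)}-y_{R(s)}\big).
\]
For a leaking type, \(y_{R(t)}-y_{R(s)}\) is not a multiple of \(y_t-y_s\). Hence \(w_I=0\), and so \(w=0\). The two row spaces intersect trivially, and \(\ker\Gamma_t+\ker\Gamma_s=\mathbb R^{\Rs}\). For each \(R\), choose \(\xi^R\in\ker\Gamma_s\) with \(e_R-\xi^R\in\ker\Gamma_t\). Let \(\kappa\) bound the absolute values of all entries of these vectors.

\textit{Step 2 (the new population).} Set \(\epsilon=(1+\kappa/\min_R\mu_R)^{-1}\). Let \(\bar\sigma_R\) be the integral of \(\sigma(\cdot\mid x)\), against the law of \(X\), over subjects of type \(R\). It has zero mass, and \(|\bar\sigma_R|\le\epsilon\mu_R\nu\). The vector of signed measures \(k=\sum_R\bar\sigma_R\,\xi^R\) has coordinates of zero mass with \(|k_R|\le\kappa\epsilon\nu\). For \(x\) of type \(R\), define
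\[
F_t'(\cdot\mid x)=F_t(\cdot\mid x)+\sigma(\cdot\mid x)-k_R/\mu_R,\qquad
F_s'(\cdot\mid x)=F_s(\cdot\mid x)-k_R/\mu_R,
\]
omitting the last terms for types of probability zero. Each perturbation has zero mass and total variation measure at most \(\nu\), so these are probability kernels. They give integrable outcomes because \(\nu\) is bounded above by the law of \(Y_t\).

Keep the law of \(X\) and the other \(F_d\). Given \(X\), generate all outcomes from their quantile functions using one uniform variable. The measures \(P(Y\in\cdot\,,D=t\mid Z=z)\) change by the coordinates of \(\sum_R\bar\sigma_R\Gamma_t(e_R-\xi^R)=0\). Those for \(D=s\) change by \(-\Gamma_sk=0\). The remaining observable measures are unchanged.

\textit{Step 3 (the constant under strict stability).} Let \(R^*\) be the leaking type with share at least \(\eta\). By strict stability, it deviates from exactly one of \(t,s\), and it goes to a third arm. Exchanging \(t\) and \(s\) and negating \(\sigma\) if necessary, we may assume that it takes \(t\) exactly when assigned to \(t\) and never takes \(s\). Choose \(\xi^R=0\) if \(R^{-1}(t)=\varnothing\), and \(\xi^R=e_{R^*}\) if \(R^{-1}(t)=\{t\}\). Every remaining type has destination \(t\), so \(R^{-1}(s)\) is \(\varnothing\) or \(\{s\}\). Choose \(\xi^R=e_R\) or \(\xi^R=e_R-e_I+e_{R^*}\), respectively.

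These vectors meet the requirements of Step 1 with \(\kappa=1\). A coordinate \(R\notin\{I,R^*\}\) can be nonzero only in \(\xi^R\), so \(|k_R|/\mu_R\le\epsilon\nu\) there. At \(I\) and \(R^*\), the bound is \(\epsilon\nu/\eta\). Step 2 therefore applies whenever \(\epsilon(1+1/\eta)\le1\), and in particular for \(\epsilon=\eta/2\).
\end{proof}

\section{Assignment values and compliance}\label{app:choice}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
In each construction, deviation costs that are not specified are taken large enough that those deviations are strictly suboptimal. Taking \(B=v\) with all costs large shows that \(I\in\Rs(v)\) in every environment.

\textit{General known costs.} If \(R(z)=d\ne z\), then \(V_z=B_d-C_{zd}<B_d\le V_d\). Conversely, let \(R\) satisfy the condition, and choose \(\delta>0\) below all the gaps \(v_{R(z)}-v_z\) with \(R(z)\ne z\). Put \(B_z=v_z\) at fixed points and \(B_z=v_z-\delta\) elsewhere. For \(R(z)\ne z\), put \(C_{z,R(z)}=B_{R(z)}-v_z>0\). At every \(z\), the unique optimal choice is \(R(z)\), and its payoff is \(v_z\).

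\textit{General uncertain costs.} Every deviation raises the benefit, so \(R\) is acyclic and fixes \(\argmax B\). Under each cost matrix, the optimal payoff at \(z\) equals \(\max B\) if \(z\in\argmax B\) and is strictly smaller otherwise. Hence \(\argmax V=\argmax B\).

Conversely, let \(R\) be acyclic and fix every element of \(H=\argmax v\). Let \(n(z)\) be the number of iterations of \(R\) needed to reach a fixed point from \(z\). Put \(B_z=\max v\) on \(H\) and \(B_z=\min v-1-n(z)\) elsewhere, so that \(B_{R(z)}>B_z\) whenever \(R(z)\ne z\). The matrix \(C^1\) with \(C^1_{z,R(z)}=(B_{R(z)}-B_z)/2\) generates \(R\). Denote its optimal payoffs by \(w_z\). For small \(\epsilon>0\), the numbers
\[
u_z=\frac{v_z-\epsilon w_z}{1-\epsilon}\qquad(z\notin H)
\]
satisfy \(B_z<u_z<\max v\). Fix \(f\in H\), and let \(C^0_{zf}=\max v-u_z\) for \(z\notin H\). Under \(C^0\), each \(z\notin H\) leads to \(f\) with payoff \(u_z\). The belief giving probability \(1-\epsilon\) to \(C^0\) and \(\epsilon\) to \(C^1\) yields \(V=v\). A subject with this belief and actual costs \(C^1\) has type \(R\).

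\textit{Destination-only costs.} For a cost vector \(c\), put \(\theta(c)=\max_d(B_d-c_d)\). Since \(B_z-c_z<B_z\), the optimal payoff at \(z\) is
\begin{equation}\label{eq:payoff}
\max\{B_z,\theta(c)\}.
\end{equation}
Let \(c\) be the actual cost vector, write \(\theta=\theta(c)\), and suppose that some assignment leads to a deviation to \(q\). By uniqueness of choices, its payoff exceeds that of compliance, so \(B_q-c_q=\theta\) and \(B_q>\theta\). Let \(L=\{z:B_z\le\theta\}\). At each \(z\in L\), arm \(q\) is optimal and hence chosen. At each \(z\notin L\), the subject complies. Thus \(R=R_{L\to q}\). For \(z\in L\) and \(z'\notin L\), the payoff \eqref{eq:payoff} is weakly higher at \(z'\) under every cost vector and strictly higher under the actual one. So \(V_{z'}>V_z\), and \(L\) is a lower set of \(V\). With known costs, \(V_z=\theta\) on \(L\), and therefore \(L=\argmin V\).

For the converses, put \(B_z=v_z\) outside \(L\) and \(c_q=v_q-\theta\), with \(\theta\) chosen as follows. With known costs, take \(\theta=\min v\) and \(B_z=\theta-1\) on \(L\). With uncertain costs, take \(\max_{z\in L}v_z<\theta<\min_{z\notin L}v_z\) and \(B_z=2v_z-\theta\) on \(L\), and let the belief give probability one half to \(c\) and one half to a vector of large costs. In both cases \(V=v\), and \(c\) generates \(R_{L\to q}\) with unique choices.

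Finally, the classes in (i) and (ii) are closed under replacing a deviation by compliance, and those in (iii) and (iv) are strictly stable. Lemma~\ref{lem:classes} gives decomposability. Each description refers only to comparisons between coordinates of \(v\).
\end{proof}

\section{Impossibility and attainment across designs}\label{app:design}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In any design,
\begin{equation}\label{eq:union}
\Rs_m=\bigcup_{v:\ m\text{ is optimal at }v}\Rs(v).
\end{equation}
By Proposition~\ref{prop:values} and Lemma~\ref{lem:classes}(iv), every \(\Rs_m\) is decomposable, so Theorem~\ref{thm:groups} applies.

For (i), suppose that \(a(x,y)>0\). By \eqref{eq:form}, the subject complies with \(t\) and \(s\), and her report isolates the pair. Since \(\Rs(V)\subseteq\Rs_S\), she belongs to \(G^*_{ts}\).

For (ii), let \(m^*_z=e^{V_z}/\sum_de^{V_d}\). Up to a term that does not depend on \(m\), the subject's objective is \(-\lambda\sum_zm_z\log(m_z/m_z^*)\). Its unique maximizer is \(m^*\). The report thus determines the weak order of \(V\), and \(\Rs_S=\Rs(V)\). Every arm has positive probability, so the indicator of \(G^*_{ts}\) has the form \eqref{eq:form}, with \(\alpha\) the indicator of the isolating reports. These form a Borel set because there are finitely many weak orders. Step 4 of the proof of Theorem~\ref{thm:groups} gives identification.

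For (iii), call \(v\) \emph{binary} if every type in \(\Rs(v)\) is binary on \(\{t,s\}\). Label the pair so that \(v_t\ge v_s\), and let \(u\) range over the other arms.

\textit{General known costs.} If \(v_u>v_s\) for some \(u\), then \(\Rs(v)\) contains the leaking type \(R_{\{s\}\to u}\). Otherwise, every member has \(R(t)=t\) and \(R(s)\in\{t,s\}\). Thus \(v\) is binary exactly when \(t\) and \(s\) are the two most valuable assignments.

\textit{General uncertain costs.} With distinct benefits, \(\argmax V=\argmax B\) is a singleton, so it does not contain \(s\). Then \(R_{\{s\}\to u}\in\Rs(V)\), and \(V\) is not binary.

\textit{Destination-only known costs.} If \(\argmin v\) contains neither \(t\) nor \(s\), every member of \(\Rs(v)\) fixes both. This covers every complier whose type is not \(I\), since she deviates on all of \(\argmin V\). A full complier with distinct benefits has \(V=B\), so it also covers her unless her worst arm is \(s\). In that case \(R_{\{s\}\to u}\in\Rs(V)\) leaks.

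\textit{Destination-only uncertain costs.} Suppose \(v_t>v_s\). If \(v_u>v_s\) for some \(u\), then \(R_{L\to u}\) with \(L=\{z:v_z\le v_s\}\) belongs to \(\Rs(v)\) and leaks. Otherwise \(v\) is binary, because \(\Rs(v)\) is contained in the class for general known costs. It remains to note that a complier with distinct benefits has \(V_t\ne V_s\). Indeed, \eqref{eq:payoff} is nondecreasing in the benefit under every cost vector, and her actual payoffs at \(t\) and \(s\) are \(B_t\) and \(B_s\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}]
Since \(\argmax V=\argmax B\), a unique favorite only restricts the union in \eqref{eq:union} to vectors with a unique maximizer. For such a vector, at least one arm of any pair, say \(s\), is not the maximizer. Hence \(\Rs(v)\) contains a leaking type \(R_{\{s\}\to u}\). No report isolates any pair, and Theorem~\ref{thm:groups} gives the first claim.

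Correct beliefs preserve Assumption~\ref{ass:rich}. In the construction for Proposition~\ref{prop:values}(ii), a unique favorite \(f\) makes the type under \(C^0\) an always-taker of \(f\), which is strictly stable. Requiring strict stability under every possible cost matrix therefore reduces \(\Rs(v)\) to the strictly stable types that fix \(f\). This class is decomposable and contains the same leaking type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
An optimal report maximizes \(V_t+V_s\) over pairs. Label it so that \(V_t\ge V_s\); then \(V_s\ge V_u\) for every other arm. In cases (i), (iii), and (iv) of Proposition~\ref{prop:values}, each deviation strictly raises the assignment value. Hence \(R(t)=t\) and \(R(s)\in\{t,s\}\), however ties in reporting are broken. Both arms have positive probability, so the report isolates them. Step 4 of the proof of Theorem~\ref{thm:groups} gives \eqref{eq:wald}.

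For (ii), a subject with a unique optimal report names \(\{t,s\}\) exactly when these are her two most valuable assignments. The claim follows from Theorem~\ref{thm:main}(iii).

For (iii), Theorem~\ref{thm:groups} shows that each pair is isolated by a report \(m\) that is optimal at some \(v\) with distinct coordinates. By the proof of Theorem~\ref{thm:main}(iii), all members of \(\Rs(v)\) are binary on a pair only if it consists of the two largest coordinates of \(v\). Since \(\Rs(v)\subseteq\Rs_m\), the report \(m\) isolates no other pair. The \(\binom K2\) pairs therefore require distinct reports.
\end{proof}

\end{document}
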